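\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Efficiency in inverse regression]{The exact condition on the operator for asymptotically efficient estimation in inverse regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Klaassen, Lee and Ruymgaart constructed an asymptotically efficient estimator of a linear functional of $f$ in the model $Y=(Kf)(X)+\eps$, for a smooth input, a smooth known error density, and bounded singular functions. We obtain efficiency, also in mean square, as soon as $Kf$ can be approximated at a prescribed rate $o(m^{-1/4})$ in $L^2$ by arbitrary $m$-dimensional spaces. The errors need only have finite variance and Fisher information, and with a fourth moment their distribution may be unknown. In particular no condition on $f$ is needed when the singular values of $K$ are $o(k^{-1/4})$. For two broad classes of models this condition on $K$ is also shown to be necessary.
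\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Suppose that an input function $f$ is observed through a known operator $K$, at random design points and with additive errors, and that a linear functional of $f$ is to be estimated. Klaassen \emph{et al.} (2001) showed that the usual linear estimator is in general not asymptotically efficient (AE). In Klaassen \emph{et al.} (2005), the starting point of this paper, an AE estimator is obtained from it by one Newton step. Their theorem requires a known error density whose score has two bounded derivatives, and uniformly bounded singular functions. It also requires the Fourier coefficients $f_k$ to be absolutely summable, with $\sqrt n\sum_{k>m}f_k^2\to0$ for some $m=o(\sqrt n)$. This places $Kf$ within $o(m^{-1/2})$ of a space of dimension $m$.

We will see that the correct exponent is $1/4$ and that the other three conditions can be dropped. The main theorem, in Section 4, holds for every bounded operator and every sequence of approximating spaces. It gives an expansion in mean square, uniformly over functionals. In Section 5 the error distribution is allowed to be unknown. In Section 6 we prove, for two classes of models, that an estimator which is AE at every square integrable input exists \emph{if and only if} the singular values of $K$ are $o(k^{-1/4})$. Section 7 contains an improvement of series estimators of the kind conjectured by Klaassen \emph{et al.} (2005).

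Let us indicate what was known. Information bounds for indirect models are studied in van der Vaart (1991) and Trabs (2013), and efficient estimation in smooth direct regression in Schick (1993). Sample splitting (Klaassen (1987), Chernozhukov \emph{et al.} (2018)) simplifies the one-step method. The usual bound on its bias, however, asks for a preliminary estimator with error $o(n^{-1/4})$, which for series estimators again means the exponent $1/2$. The Gaussian approximation of Grama \& Nussbaum (2002) also needs smoothness above $1/2$.

Rougher functions can be reached by corrections of higher order: see Robins \emph{et al.} (2008), Koltchinskii \& Li (2023), Bonhomme \emph{et al.} (2024), and Chernozhukov \& Shi (2026). The exponent $1/4$ is familiar from integral functionals of a density (Bickel \& Ritov (1988), Birg\'e \& Massart (1995), Kerkyacharian \& Picard (1996)), and conditions in terms of approximating spaces go back to Ibragimov \emph{et al.} (1986). Such corrections rest on Taylor expansions, whose remainders here involve $L^p$-norms with $p>2$. An $L^2$-condition for arbitrary spaces gives no control of these norms, and we know of no earlier result that reaches $1/4$ in this generality.

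We therefore proceed differently. We fit a linear model whose dimension $m$ is merely $o(n)$. Nonlinear functions of the residuals are then seriously biased (Huber (1973), Mammen (1996)), and the jackknife theory of Lin \emph{et al.} (2024) stops at $m$ of order $n^{2/3}$. Our correction term is the difference of the \emph{minimum values} of two convex criteria. Invariance removes the bias due to the dimension exactly. Convexity bounds the effect of the approximation error by its squared $L^2$-norm.
\bigskip

\textbf{Example. } In planar tomography $Kf$ is the average of $f$ over a chord of the unit disc. With the measures used by Johnstone \& Silverman (1990), the singular values are $(d+1)^{-1/2}$ with multiplicity $d+1$, $d=0,1,\cdots$. The $k$-th largest is thus of the critical order $k^{-1/4}$. The singular functions are not uniformly bounded, so the theorem of Klaassen \emph{et al.} (2005) does not apply. The results below apply, for instance, to all inputs with $\sum_{k>m}f_k^2=O(1/\log m)$.

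\section{\textbf{The setting and the assumptions}}

Let $K:L^2(\nu)\to L^2(\mu)$ be a known bounded injective operator between real separable spaces, where $\mu$ is a known probability measure. The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
\begin{equation}
Y=g(X)+\eps,\qquad g=Kf,\qquad \E\eps=0,\qquad 0<\E\eps^2=\sigma^2<\infty . \tag{2.1}
\end{equation}
Here $X$ has distribution $\mu$ and is independent of $\eps$. We wish to estimate
\begin{equation}
\theta=\theta(f)=\langle f,\varphi\rangle=\langle g,\gamma\rangle,\qquad \varphi=K^*\gamma,\quad \gamma\in\overline{\mathfrak R_K}, \tag{2.2}
\end{equation}
where $\mathfrak R_K$ is the range of $K$. We suppose that, for a known function $\Gamma\ge1$,
\begin{equation}
|\gamma|\le\Gamma,\qquad \Gamma\in L^2(\mu),\qquad \Gamma g\in L^2(\mu). \tag{2.3}
\end{equation}
With $\Gamma=1+|\gamma|$ this says only that $Y\gamma(X)$ has finite variance. It is automatic if $\gamma$ or $g$ is bounded.

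The essential assumption is that subspaces $\mathcal V_m\subset L^2(\mu)$ and numbers $a_m>0$ are given with
\begin{equation}
\dim\mathcal V_m\le m,\qquad a_m=o(m^{-1/4}),\qquad \dist(g,\mathcal V_m)=O(a_m). \tag{2.4}
\end{equation}
The constant in the last relation is unknown and may depend on $f$. From now on we take
\[
m=m(n)=\Big\lceil \sqrt n+n\sup_{k\ge\sqrt n}\sqrt k\,a_k^2\Big\rceil,\qquad \delta=\sqrt{m/n}.
\]
Then $\sqrt m\,a_m^2\le\delta^2$, so that
\begin{equation}
n^{-1/4}\le\delta\to0,\qquad \sqrt n\,a_m^2\le\delta . \tag{2.5}
\end{equation}
Let $r$ be the difference between $g$ and its projection on $\mathcal V_m$. We write $\mathbf Y,\beps,\mathbf r$ for the vectors with coordinates $Y_i,\eps_i,r_i=r(X_i)$, and $|\cdot|$ for the Euclidean norm. After fixing versions of a basis of $\mathcal V_m$, put
\[
\mathcal V=\{(v(X_1),\cdots,v(X_n)):v\in\mathcal V_m\}\subset\mathbb R^n .
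\]
Thus $\mathbf Y-\beps-\mathbf r\in\mathcal V$.

If $\eps$ has an absolutely continuous density $\psi$ whose score $\Lambda=-\psi'/\psi$ satisfies $I=\E\Lambda^2(\eps)<\infty$, put $\ell=\Lambda/I$. In all other cases put $I=\infty$ and $\ell=0$. Then $\E\ell^2(\eps)=1/I$, and partial integration gives
\begin{equation}
\E\, q(\eps)\ell(\eps)=\E q'(\eps)/I \tag{2.6}
\end{equation}
for every $q$ with a bounded continuous derivative. By Huber (1981, Section 4.4), $I$ is in all cases the supremum of $(\E h'(\eps))^2/\E h^2(\eps)$ over compactly supported $C^1$-functions with $\E h^2(\eps)>0$. Hence there are $h_j\in C_c^\infty(\mathbb R)$ with $\E h_j'(\eps)=1$ and $\E h_j^2(\eps)\to1/I$. By (2.6) we have $\E(h_j-\ell)^2(\eps)\to0$. The functions $q_j(y)=h_j(y)-\E h_j(\eps)-y$ therefore satisfy
\begin{equation}
\E q_j(\eps)=\E q_j'(\eps)=0,\qquad \E\{\eps+q_j(\eps)-\ell(\eps)\}^2\to0 . \tag{2.7}
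\end{equation}

Efficiency refers to the model with $f\in L^2(\nu)$. For $I<\infty$ the path $f+tu$ has score $(Ku)(X)\Lambda(\eps)$. Regular estimators exist only if $\varphi$ is of the form (2.2) (van der Vaart (1991)). The efficient influence function is $\gamma(X)\ell(\eps)$, and the optimal variance is $\|\gamma\|^2/I$. We will use Lemma 25.23 of van der Vaart (1998), which here reads as follows. Estimators $\theta_n^*$ are regular at $f$ with limit $\text{Normal}(0,\|\gamma\|^2/I)$ if and only if, under $f$,
\begin{equation}
\sqrt n(\theta_n^*-\theta(f))-\frac1{\sqrt n}\sum_{i=1}^n\gamma(X_i)\,\ell(Y_i-(Kf)(X_i))\to_p0 . \tag{2.8}
\end{equation}

\section{\textbf{Construction of the estimator}}

In this section and the next the error distribution is known. We begin with a standard split-sample estimator, which removes the variance due to the design. Let $e_1,e_2,\cdots$ be an orthonormal basis of $L^2(\mu)$ consisting of bounded functions. Let $k_n\to\infty$ so slowly that $\sum_{k\le k_n}\|e_k\|_\infty^2=o(n)$. Divide the sample into two halves, and for each half $H$ put
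\[
\hat g_H=\frac1\Gamma\sum_{k\le k_n}\Big\{\frac1{\#H}\sum_{i\in H}Y_i\Gamma(X_i)e_k(X_i)\Big\}e_k .
\]
In view of (2.3),
\begin{equation}
\E\|\Gamma(\hat g_H-g)\|^2\le\sum_{k>k_n}\langle\Gamma g,e_k\rangle^2+\frac{\E Y^2\Gamma^2(X)}{\#H}\sum_{k\le k_n}\|e_k\|_\infty^2\to0 . \tag{3.1}
\end{equation}
Let $\hat g_i$ be the estimator from the half not containing $i$, and define
\begin{equation}
\hat\theta=\frac1n\sum_{i=1}^n\big\{\langle\hat g_i,\gamma\rangle+\gamma(X_i)(Y_i-\hat g_i(X_i))\big\}. \tag{3.2}
\end{equation}
Within one half, the variables $\gamma(X_i)(g-\hat g_i)(X_i)-\langle g-\hat g_i,\gamma\rangle$ are independent and centered given the other half. So (3.1) yields
\begin{equation}
\sup_{|\gamma|\le\Gamma}\;n\,\E\Big\{\hat\theta-\theta-\frac1n\sum_{i=1}^n\gamma(X_i)\eps_i\Big\}^2\to0 . \tag{3.3}
\end{equation}

According to (2.7) it remains to find a statistic that behaves like $\sum_i\gamma(X_i)q_j(\eps_i)$. Let $L_0(y)=\sqrt{1+y^2}-c_0y$, with $c_0$ chosen so that $\E L_0'(\eps)=0$. Fix $j$. Since $L_0''>0$ and $q_j''$ has compact support, there is a number $A_j$ such that the functions
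\[
L(y,w)=A_jL_0(y)+wq_j(y),\qquad |w|\le j,
\]
satisfy
\begin{equation}
L_0''\le L''\le C_j,\qquad |L'|\le C_j,\qquad \E L'(\eps,w)=0, \tag{3.4}
\end{equation}
for some $C_j<\infty$, primes denoting derivatives in $y$. In particular they are strictly convex and tend to infinity with $|y|$.

For a function $w$ of the design variable with $|w|\le j$, write $L_i=L(\cdot,w(X_i))$ and
\begin{equation}
F_w(y)=\min_{v\in\mathcal V}\sum_{i=1}^nL_i(y_i-v_i),\qquad y\in\mathbb R^n . \tag{3.5}
\end{equation}
The minimizer $\hat v$ is unique, and the vector $s_w(y)$ with coordinates $L_i'(y_i-\hat v_i)$ is orthogonal to $\mathcal V$. Let $\E_X$ denote expectation given the design, and put
\begin{equation}
b_w=\E_Xs_w(\beps),\qquad S_w=F_w(\mathbf Y)-\E_XF_w(\beps)-b_w\cdot\mathbf Y . \tag{3.6}
\end{equation}
Neither expectation involves $f$, so $S_w$ is a statistic.
\medskip

\textbf{Lemma 1. } \emph{For fixed $j$, uniformly in $|w|\le j$ and in $g$ with $\dist(g,\mathcal V_m)\le ja_m$,}
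\begin{equation}
\frac1n\,\E\Big[S_w-\sum_{i=1}^n\{L_i(\eps_i)-\E_XL_i(\eps_i)\}\Big]^2\to0,\text{ as }n\to\infty. \tag{3.7}
\end{equation}

\textbf{Proof. } We suppress the subscript $w$. The constants $0<c,C<\infty$ depend only on $j$ and the error distribution. Adding an element of $\mathcal V$ to $\mathbf Y$ does not change $S$, so we may replace $\mathbf Y$ by $\beps+\mathbf r$. The expression in square brackets then equals
\begin{equation}
-(D-\E_XD)+\Delta-b\cdot\beps, \tag{3.8}
\end{equation}
where
\begin{align*}
D&=\max_{u\in\mathcal V-\mathbf r}\sum_i\{L_i(\eps_i)-L_i(\eps_i-u_i)\},\\
\Delta&=\E_X\{F(\beps+\mathbf r)-F(\beps)-s(\beps)\cdot\mathbf r\}.
\end{align*}
Let $\hat u$ be the maximizer in $D$ and $z_i=\min(|\hat u_i|,1)$. We first show that
\begin{equation}
\E\sum_iz_i^2=o(n). \tag{3.9}
\end{equation}

Write $L_i(\eps_i-t)-L_i(-t)=\eps_ik_i(t)$, where $k_i(t)=\int_0^1L_i'(\tau\eps_i-t)\,d\tau$ is continuous, decreasing, and bounded by $C$. Symmetrization with independent random signs $\xi_i$ shows that
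\[
Z=\sup_{u\in\mathcal V-\mathbf r}\Big|\sum_i\{L_i(\eps_i-u_i)-\E_XL_i(\eps_i-u_i)\}\Big|
\]
satisfies $\E Z\le2\E\sup_u|\sum_i\xi_i\eps_ik_i(u_i)|$. Now $k_i(t)=-C+\int_{-C}^C1\{k_i(t)>\lambda\}\,d\lambda$. For fixed data and $\lambda$, the inequality $k_i(u_i)>\lambda$ means $u_i<t_i$ for some $t_i\in[-\infty,\infty]$. As $u$ runs through an affine space of dimension at most $m$, the sets $\{i:u_i<t_i\}$ form a class of Vapnik--Chervonenkis dimension at most $m$. By Sauer's lemma there are at most $(en/m)^m$ of them. The maximal inequality for finitely many sub-Gaussian sums, applied for each $\lambda$, gives
\[
\E Z\le C\,\E|\beps|\sqrt{m\log(en/m)}=o(n).
\]
By (3.4), the function $R_i(t)=\E_X\{L_i(\eps_i-t)-L_i(\eps_i)\}$ lies between $c\min(t^2,1)$ and $Ct^2$. Comparing $\hat u$ with the competitor $-\mathbf r$ we find
\[
c\sum_iz_i^2\le\sum_iR_i(\hat u_i)\le\sum_iR_i(-r_i)+2Z\le C|\mathbf r|^2+2Z .
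\]
Since $\E|\mathbf r|^2\le j^2\delta\sqrt n$, this proves (3.9).

Let $D^{(i)}$ be obtained from $D$ by replacing $\eps_i$ with an independent copy $\eps_i'$. The derivative of $y\mapsto L_i(y)-L_i(y-\hat u_i)$ is bounded by $Cz_i$. Using $\hat u$ as a competitor in $D^{(i)}$ gives $D-D^{(i)}\le Cz_i|\eps_i-\eps_i'|$. The Efron--Stein inequality (Boucheron \emph{et al.} (2013), Theorem 3.1) now yields, for every $a>0$,
\begin{align*}
\E(D-\E_XD)^2&\le\sum_i\E(D-D^{(i)})_+^2\\
&\le C(a^2+\sigma^2)\,\E\sum_iz_i^2+Cn\,\E\eps^21\{|\eps|>a\}.
\end{align*}
By (3.9) the left side is therefore $o(n)$.

Next we have
\begin{equation}
0\le F(\beps+\mathbf r)-F(\beps)-s(\beps)\cdot\mathbf r\le C\sum_i\min(r_i^2,|r_i|). \tag{3.10}
\end{equation}
The lower bound follows from convexity and $s(\beps)\perp\mathcal V$. For the upper bound, insert the minimizer for $\beps$ in the criterion for $\beps+\mathbf r$ and use (3.4). Hence $\E\Delta^2\le C(n^2\|r\|^4+n\|r\|^2)=o(n)$, by (2.5).

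Finally $b_i=\E_X\{L_i'(\eps_i-\hat v_i)-L_i'(\eps_i)\}$, where $\hat v$ is the minimizer for $\beps$. So (3.9) with $\mathbf r=0$ gives $\E(b\cdot\beps)^2=\sigma^2\E|b|^2=o(n)$. This disposes of all three terms in (3.8). \qed
\medskip

Let $\pi_{n,j}$ be the supremum of the left side of (3.7) over the $w$ and $g$ admitted in Lemma 1. It is determined by known quantities. Choose $j=j(n)\to\infty$ so slowly that $\pi_{n,j(n)}\to0$. Our estimator is
\begin{equation}
\Hat{\Hat\theta}=\hat\theta+\frac{S_w-S_{-w}}{2n},\qquad w=\gamma\,1\{\Gamma\le j(n)\}. \tag{3.11}
\end{equation}

\section{\textbf{The main theorem}}

\textbf{Theorem 1. } \emph{Let the errors have any known distribution with mean zero and finite variance. For every $f$ satisfying} (2.3) \emph{and} (2.4),
\begin{equation}
\sup_{|\gamma|\le\Gamma}\;n\,\E\Big\{\Hat{\Hat\theta}-\theta-\frac1n\sum_{i=1}^n\gamma(X_i)\ell(\eps_i)\Big\}^2\to0,\text{ as }n\to\infty. \tag{4.1}
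\end{equation}
\emph{Consequently}
\begin{equation}
\sqrt n(\Hat{\Hat\theta}-\theta)\to_d\text{Normal}\Big(0,\frac{\|\gamma\|^2}{I}\Big),\qquad n\,\E(\Hat{\Hat\theta}-\theta)^2\to\frac{\|\gamma\|^2}{I}, \tag{4.2}
\end{equation}
\emph{and for $I<\infty$ the estimator is regular and AE. If $K$ is compact with singular values $\rho_k=o(k^{-1/4})$ and $\gamma$ is bounded, then one estimator has these properties at every $f\in L^2(\nu)$.}
\medskip

\textbf{Proof. } For large $n$ we have $\dist(g,\mathcal V_m)\le j(n)a_m$. Since $L(y,w)-L(y,-w)=2wq_j(y)$, it follows that
\[
n\,\E\Big\{\frac{S_w-S_{-w}}{2n}-\frac1n\sum_iw(X_i)q_j(\eps_i)\Big\}^2\le\pi_{n,j(n)}\to0 .
\]
In view of (3.3), it remains to consider the average of $n$ independent copies of
\[
w(X)\{\eps+q_j(\eps)-\ell(\eps)\}+(\gamma-w)(X)\{\eps-\ell(\eps)\}.
\]
This variable is centered, and its variance is at most
\[
\|\Gamma\|^2\,\E\{\eps+q_j(\eps)-\ell(\eps)\}^2+\sigma^2\|\Gamma1\{\Gamma>j\}\|^2,
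\]
which tends to zero by (2.7). This proves (4.1), and with it (4.2) and (2.8).

For the last assertion let $K\varphi_k=\rho_k\eta_k$ be the singular value decomposition, with $\rho_1\ge\rho_2\ge\cdots$. Take $\Gamma$ constant, $\mathcal V_m=\operatorname{span}(\eta_1,\cdots,\eta_m)$, and $a_m=\rho_m$. Then $\dist(Kf,\mathcal V_m)\le a_m\|f\|$ for every $f$. \qed

\section{\textbf{Estimation when the error distribution is unknown}}

The estimator $\hat\theta$ does not use the error distribution, but the centering in (3.6) does. We replace it by a centering based on the characteristic function $\chi$ of $\eps$, which can be estimated at rate $\sqrt n$ although $m$ is almost of order $n$. Adaptation to the error density in regression goes back to Bickel (1982), and efficient estimation through characteristic functions to Feuerverger \& McDunnough (1981).

Let $n$ be so large that $\delta\le1/2$, and put $T=\lceil\log(1/\delta)\rceil$. Let $(P_{ij})$ be the orthogonal projection on $\mathcal V$ and $\mathcal J=\{i:P_{ii}\le\delta\}$. Since the trace is at most $m$, at most $n\delta$ indices lie outside $\mathcal J$. Let $\mathbf M$ be the matrix with entries $c_{ij}=P_{ij}/(1-P_{ii})$ for $i\in\mathcal J$, $j\ne i$, and $c_{ij}=0$ otherwise. Because $\sum_jc_{ij}^2=P_{ii}/(1-P_{ii})$ for $i\in\mathcal J$,
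\begin{equation}
\|\mathbf M\|_{\rm op}\le2,\qquad\sum_jc_{ij}^2\le2\delta,\qquad\sum_{i,j}c_{ij}^2\le2m . \tag{5.1}
\end{equation}
For $i\in\mathcal J$ the leave-one-out residual is
\begin{equation}
U_i=Y_i-\sum_jc_{ij}Y_j=\eps_i-u_i+\tilde r_i,\qquad u=\mathbf M\beps,\quad\tilde r=\mathbf r-\mathbf M\mathbf r . \tag{5.2}
\end{equation}
Let $\phi$ map $[-T,T]$ into the closed unit disc, with $\phi(0)=1$. For weights $w_i$ define
\begin{align}
H_i(t;\phi)&=\phi(t)\prod_j\phi(-c_{ij}t), \notag\\
Z_w(t;\phi)&=\frac1n\sum_{i\in\mathcal J}w_i\big\{e^{\ii tU_i}-H_i(t;\phi)(1+\ii tU_i)\big\}. \tag{5.3}
\end{align}
Start from $\chi_0\equiv1$, and let $\chi_{k+1}(t)$ be the point of the disc nearest to $\chi_k(t)+Z_1(t;\chi_k)$, where all weights equal 1. This preserves $\chi_k(0)=1$. Put $\hat\chi=\chi_n$.

Let $t_1,t_2,\cdots$ enumerate the rationals, with $|t_k|\le k$, and let
\[
p_t(y)=e^{\ii ty}-\chi(t)(1+\ii ty).
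\]
Note that $\E p_t(\eps)=\E p_t'(\eps)=0$. Collect the real and imaginary parts of $p_{t_1},\cdots,p_{t_T}$ in a vector $\mathbf p$, and define $\hat{\mathbf p}$ in the same way from $\hat\chi$. Let $\mathbf Z$ be the corresponding vector formed from the $Z_w(t_k;\hat\chi)$, with
\begin{equation}
w_i=\gamma_T(X_i)-\int\gamma_T\,d\mu,\qquad\gamma_T=\gamma1\{\Gamma\le T\}. \tag{5.4}
\end{equation}
The estimator is
\begin{equation}
\tilde\theta=\hat\theta+\hat\beta\cdot\mathbf Z,\qquad
\hat\beta=\arg\min_\beta\Big[\frac1n\sum_{i\in\mathcal J}\{U_i+\beta\cdot\hat{\mathbf p}(U_i)\}^2+\frac{|\beta|^2}T\Big]. \tag{5.5}
\end{equation}

\textbf{Theorem 2. } \emph{Assume} (2.1)--(2.4) \emph{and $\E\eps^4<\infty$, and write $\bar\gamma=\int\gamma\,d\mu$. Then}
\begin{equation}
\sqrt n(\tilde\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\big\{(\gamma(X_i)-\bar\gamma)\ell(\eps_i)+\bar\gamma\eps_i\big\}+o_p(1). \tag{5.6}
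\end{equation}
\emph{Let $I<\infty$. If $\bar\gamma=0$, then $\tilde\theta$ attains the bound $\|\gamma\|^2/I$ for known errors. If $1\in\overline{\mathfrak R_K}$, then its limiting variance $(\|\gamma\|^2-\bar\gamma^2)/I+\bar\gamma^2\sigma^2$ is optimal in the model with unknown centered errors.}
\medskip

\textbf{Proof. } Constants may now depend on $f$ and on the error distribution. We write $\zeta$ for any quantity $CT^a\delta^b$ with fixed $a\ge0$ and $b>0$. Such quantities tend to zero, and $n^{-1/2}\le\zeta$ by (2.5). With probability tending to one, $|\mathbf r|^2\le\sqrt{n\delta}$. Up to (5.11) we condition on such a design, so that $|\tilde r|^2\le9\sqrt{n\delta}$. We write $\|\cdot\|_2$ for the conditional $L^2$-norm, and consider weights $|w_i|\le1$ determined by the design. From (5.1) and (5.2),
\begin{equation}
\frac1n\sum_{i\in\mathcal J}\|U_i-\eps_i\|_2^2\le C\delta^2,\qquad\Big\|\frac1n\sum_{i\in\mathcal J}w_iU_i\Big\|_2\le C\delta . \tag{5.7}
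\end{equation}
We will also use $|1-\chi(t)|\le\sigma^2t^2/2$ and $\|p_t(\eps)\|_2\le Ct^2$. The latter follows from $\E\eps^4<\infty$.

Let us first prove that
\begin{equation}
\Big\|Z_w(t;\chi)-\frac1n\sum_{i=1}^nw_ip_t(\eps_i)\Big\|_2\le\frac{\zeta t^2}{\sqrt n},\qquad|t|\le T. \tag{5.8}
\end{equation}
The indices outside $\mathcal J$ contribute at most $Ct^2\sqrt{\delta/n}$, so we may set their weights to zero. Put $H_i=H_i(t;\chi)$, which equals $\E_Xe^{\ii t(\eps_i-u_i)}$. Also put $w_i'=w_ie^{\ii t\tilde r_i}$ and
\[
W=\sum_iw_i'\{e^{\ii t(\eps_i-u_i)}-e^{\ii t\eps_i}+\ii t\chi(t)u_i\}.
\]
Rearranging terms gives
\begin{align}
nZ_w(t;\chi)={}&\sum_iw_i'p_t(\eps_i)+\ii t\sum_i(w_i'\chi(t)-w_iH_i)(\eps_i-u_i) \tag{5.9}\\
&+\sum_iw_iH_i(e^{\ii t\tilde r_i}-1-\ii t\tilde r_i)+(W-\E_XW). \notag
\end{align}
Replacing $w_i'$ by $w_i$ in the first sum costs at most $C|t|^3|\tilde r|$ in norm. Since $|w_i'\chi(t)-w_iH_i|\le|t\tilde r_i|+\sigma^2t^2\delta$, the second term has norm at most $Ct^2(|\tilde r|+T\delta\sqrt n)$. The third is at most $t^2|\tilde r|^2$. Each of these bounds is at most $\zeta t^2\sqrt n$.

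To treat the last term, regard $W$ as a function of $\beps$. Its gradient is $\ii t(d-\mathbf M^\top d-\mathbf M^\top d')$, where
\[
d_i=w_i'(e^{\ii t(\eps_i-u_i)}-e^{\ii t\eps_i}),\qquad d_i'=w_i'(e^{\ii t\eps_i}-\chi(t)).
\]
Here $|d|\le|t||u|$, and the $d_i'$ are independent and centered with variance at most $\sigma^2t^2$. Hence $\E_X|\nabla W|^2\le Ct^4m$ by (5.1). Moreover
\[
|\partial_j^2W|\le N_j=|t|^3|u_j|+t^2\sum_ic_{ij}^2 .
\]
The bound $N_j$ does not involve $\eps_j$, because $c_{jj}=0$. As $\sum_ic_{ij}^2\le4$, we have $\sum_j\E_XN_j^2\le Ct^4T^2m$. Let $W_j$ and $W_j'$ be the values of $W$ and $\partial_jW$ at $\eps_j=0$. Then
\[
|W-W_j|\le|W_j'||\eps_j|+N_j\eps_j^2,\qquad|W_j'|\le|\partial_jW|+N_j|\eps_j| .
\]
Since $\eps_j$ is independent of $(W_j',N_j)$, the Efron--Stein inequality gives
\[
\|W-\E_XW\|_2^2\le\sum_j\|W-W_j\|_2^2\le C\,\E_X\Big(|\nabla W|^2+\sum_jN_j^2\Big)\le Ct^4T^2\delta^2n .
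\]
This proves (5.8).

Next we show that the iteration contracts. By (5.7) the event
\[
\Omega=\Big\{\frac1n\sum_{i\in\mathcal J}U_i^2\le T^2,\ \Big|\frac1n\sum_{i\in\mathcal J}U_i\Big|\le\sqrt\delta\Big\}
\]
has probability tending to one. For a random $\phi$ put $\Delta=\phi-\chi$ and
\[
\|\Delta\|_*=\sup_{0<|t|\le T}t^{-2}\|\Delta(t)1_\Omega\|_2 .
\]
This is a stochastic version of the Fourier metric of Gabetta \emph{et al.} (1995). All factors in $H_i$ lie in the unit disc, so that
\[
|H_i(t;\phi)-H_i(t;\chi)-\Delta(t)|\le D_i=\sigma^2t^2\delta|\Delta(t)|+\sum_j|\Delta(-c_{ij}t)| .
\]
By (5.1), $\|D_i1_\Omega\|_2\le\zeta t^2\|\Delta\|_*$. On $\Omega$ the Schwarz inequality bounds $n^{-1}\sum_{\mathcal J}D_i|1+\ii tU_i|$ by $2T^2(n^{-1}\sum_{\mathcal J}D_i^2)^{1/2}$. With $\alpha_w(t)=n^{-1}\sum_{\mathcal J}w_i(1+\ii tU_i)$ we obtain
\begin{equation}
\big\|\{Z_w(t;\phi)-Z_w(t;\chi)+\alpha_w(t)\Delta(t)\}1_\Omega\big\|_2\le\zeta t^2\|\Delta\|_* . \tag{5.10}
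\end{equation}
On $\Omega$ we have $|\alpha_1(t)-1|\le\zeta$, and projection on the disc does not increase the distance to $\chi(t)$. Thus (5.8) and (5.10) imply
\[
\|\chi_{k+1}-\chi\|_*\le\zeta\|\chi_k-\chi\|_*+C/\sqrt n,
\]
with $\zeta$ and $C$ independent of $k$. Since $\|\chi_0-\chi\|_*\le\sigma^2/2$, for large $n$
\begin{equation}
\|\hat\chi-\chi\|_*\le C/\sqrt n . \tag{5.11}
\end{equation}

We now drop the conditioning and take the weights (5.4). They are bounded by $2T$, a factor that is absorbed in $\zeta$. They are also independent and centered, so (5.7) gives $\sup_{|t|\le T}|\alpha_w(t)|=O_p(\zeta)$. Combining (5.8), (5.10) and (5.11), and summing over the $T$ frequencies, we find
\begin{equation}
\Big|\mathbf Z-\frac1n\sum_{i=1}^nw_i\mathbf p(\eps_i)\Big|=O_p(\zeta/\sqrt n). \tag{5.12}
\end{equation}

Let $\beta_T$ minimize $\E\{\eps+\beta\cdot\mathbf p(\eps)\}^2+|\beta|^2/T$, so that $|\beta_T|\le\sigma\sqrt T$. The empirical second moments of $(U_i,\hat{\mathbf p}(U_i))$ in (5.5) differ from the second moments of $(\eps,\mathbf p(\eps))$ by $O_p(\zeta)$. This follows from (5.7), (5.11), the bound $|p_t'|\le2T$, and Chebyshev's inequality. The matrices in both systems of normal equations have inverses of norm at most $T$. Hence $|\hat\beta-\beta_T|=O_p(\zeta)$, and (5.12) gives
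\begin{equation}
\hat\beta\cdot\mathbf Z=\frac1n\sum_{i=1}^nw_i\,\beta_T\cdot\mathbf p(\eps_i)+o_p(n^{-1/2}). \tag{5.13}
\end{equation}

By (2.6), $\beta_T$ also minimizes $\E\{\eps+\beta\cdot\mathbf p(\eps)-\ell(\eps)\}^2+|\beta|^2/T$. This minimum tends to zero. Indeed, if $h$ is a real trigonometric polynomial with rational frequencies, then $h(y)-\E h(\eps)-y\E h'(\eps)$ is a fixed finite combination of coordinates of $\mathbf p$ for large $T$. Each $h_j$ is a bounded pointwise limit of such polynomials, together with its derivative, as one sees by periodizing with a large period in $2\pi\mathbb N$. Hence these combinations approximate every $q_j(\eps)$ in mean square, and by (2.7) they approximate $\ell(\eps)-\eps$. It follows that $\beta_T\cdot\mathbf p(\eps)\to\ell(\eps)-\eps$ in mean square. Together with (3.3) and (5.13) this proves (5.6).

The statement for $\bar\gamma=0$ is immediate. With unknown errors, the tangent space is the closed span of the functions $h(X)\Lambda(\eps)$ with $h\in\overline{\mathfrak R_K}$, and the functions $v(\eps)$ orthogonal to $1$ and $\eps$. The influence function in (5.6) has inner products $\langle\gamma,h\rangle$ and $0$ with these, so it is a gradient. It equals
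\[
\{\gamma(X)+(I\sigma^2-1)\bar\gamma\}\ell(\eps)+\bar\gamma\{\eps-\sigma^2\Lambda(\eps)\},
\]
which belongs to the tangent space when $1\in\overline{\mathfrak R_K}$. It is then the efficient influence function. \qed

\section{\textbf{Necessity of the condition on the operator}}

We return to known errors and impose the smoothness assumed by Klaassen \emph{et al.} (2005):
\begin{equation}
\psi>0,\qquad I<\infty,\qquad\Lambda'\text{ and }\Lambda''\text{ exist and are bounded}. \tag{6.1}
\end{equation}
Let $K\varphi_k=\rho_k\eta_k$, where $(\varphi_k)$ is an orthonormal basis, $(\eta_k)$ is orthonormal, and $\rho_1\ge\rho_2\ge\cdots>0$. Compactness is not required. Let $\gamma\ne0$ be bounded, and put
\[
B(t)=\E\ell(\eps+t)-t .
\]
Then $B(0)=B'(0)=0$, and $B''(t)=\E\Lambda''(\eps+t)/I$ is bounded. We consider two classes of models.

\begin{itemize}
\item[(A)] The $\eta_k$ are uniformly bounded but otherwise arbitrary, $B''(0)\ne0$, and $\liminf_{M\to\infty}|M^{-1}\sum_{k\le M}\int\gamma\eta_k^2\,d\mu|>0$. The last condition holds whenever $\inf\gamma>0$.
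\item[(B)] The measure $\mu$ is Lebesgue measure on $[0,1]$, $\eta_k(x)=\sqrt2\sin k\pi x$, and $B\not\equiv0$.
\end{itemize}

\textbf{Theorem 3. } \emph{Assume} (6.1) \emph{and either} (A) \emph{or} (B). \emph{Estimators $\theta_n^*$ with}
\begin{equation}
\sqrt n(\theta_n^*-\theta(f))\to_d\text{Normal}(0,\|\gamma\|^2/I)\quad\text{under every }f\in L^2(\nu) \tag{6.2}
\end{equation}
\emph{exist if and only if $\rho_k=o(k^{-1/4})$. If instead} (6.1) \emph{holds with $B\equiv0$, they exist for every $K$.}
\medskip

No regularity or uniformity is demanded in (6.2). That information bounds can be unattainable in large models was shown by Ritov \& Bickel (1990). The proof combines the standard second moment method for mixtures with a category argument.
\medskip

\textbf{Proof. } Sufficiency is part of Theorem 1. If $B\equiv0$, replace $Y_i-\hat g_i(X_i)$ in (3.2) by $\ell(Y_i-\hat g_i(X_i))$. Each summand then still has conditional mean $\theta$. As $\ell$ is Lipschitz, the argument for (3.3) gives (2.8).

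Suppose now that (6.2) holds and that, for some $c>0$, $\rho_M\ge cM^{-1/4}$ for infinitely many $M$. Let $d_n(f)$ be the bounded Lipschitz distance between the distributions on the two sides of (6.2). It is continuous in $f$, since the Hellinger distance between the laws of $(X,Y)$ under $f$ and $f'$ is $O(\|f-f'\|)$. For each $k$, the closed sets $\{f:\sup_{n\ge N}d_n(f)\le1/k\}$, $N\ge1$, cover $L^2(\nu)$. By Baire's theorem the union of their interiors is dense, and some $f^\circ$ belongs to this union for every $k$. This means
\begin{equation}
\lim_{a\downarrow0}\;\limsup_{n\to\infty}\;\sup_{\|u\|\le a}d_n(f^\circ+u)=0 . \tag{6.3}
\end{equation}
In particular $\theta_n^*$ is regular at $f^\circ$. So the left side of (2.8) for $f=f^\circ$, which we call $\Delta_n$, tends to zero in probability under $f^\circ$.

Put $\lambda_s=\psi(\eps-s)/\psi(\eps)$. By (6.1), $|\log\lambda_s-s\Lambda(\eps)|\le Cs^2$. Since $\E\lambda_s=1$, it follows that $\E e^{s\Lambda(\eps)}\le e^{Cs^2}$. Hence $R_s=\lambda_s-1-s\Lambda(\eps)$ satisfies $\E R_s^2\le Cs^4e^{C_0s^2}$ for some $C_0$. Because $\E\Lambda(\eps)R_t=IB(t)$,
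\begin{equation}
\kappa(s,t)=\E\lambda_s\lambda_t-1=I\{st+sB(t)+tB(s)\}+\E R_sR_t . \tag{6.4}
\end{equation}

Fix a positive integer $Q$ and let $n=QM$, with $M\to\infty$ through the values above. We will construct a random function $r\in\operatorname{span}(\eta_1,\cdots,\eta_M)$ taking finitely many values, and an event $\mathcal E$ of probability at least $1/2$, with two properties. First, on $\mathcal E$ and for large $M$,
\begin{equation}
\|r\|^2\le Cn^{-1/2},\qquad\Big|\sqrt n\int\gamma B(r)\,d\mu\Big|\ge c_1, \tag{6.5}
\end{equation}
where $C$ and $c_1>0$ do not depend on $Q$. Second, for an independent copy $(r',\mathcal E')$,
\begin{equation}
\E\,1_{\mathcal E}1_{\mathcal E'}\exp\Big\{n\int\kappa(r,r')\,d\mu\Big\}\le C_Q . \tag{6.6}
\end{equation}

This will give a contradiction. Mix the laws of the sample under $f^\circ+K^{-1}r$ over the distribution of $r$ given $\mathcal E$. Under $f^\circ$, the likelihood ratio of this mixture has second moment equal to the average of $(1+\int\kappa(r,r')\,d\mu)^n$, which is at most $4C_Q$. By the Schwarz inequality, the mean of $\min(|\Delta_n|,1)$ under the mixture tends to zero. Hence there are nonrandom $r_n=Ku_n$ satisfying (6.5) such that $\Delta_n\to_p0$ under $f^\circ+u_n$. Now
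\[
\frac1{\sqrt n}\sum_i\gamma(X_i)\{\ell(\eps_i+r_n(X_i))-\ell(\eps_i)\}
\]
has mean $\sqrt n\int\gamma\{r_n+B(r_n)\}\,d\mu$ and variance $O(\|r_n\|^2)$. Therefore, under $f^\circ+u_n$,
\[
\sqrt n(\theta_n^*-\theta(f^\circ+u_n))=\frac1{\sqrt n}\sum_i\gamma(X_i)\ell(\eps_i)+\sqrt n\int\gamma B(r_n)\,d\mu+o_p(1).
\]
So $\liminf d_n(f^\circ+u_n)$ is at least a positive number independent of $Q$. But $\|u_n\|^2\le\|r_n\|^2/\rho_M^2\le CQ^{-1/2}$, which contradicts (6.3) for large $Q$. It remains to construct $r$.

\emph{Case} (A). Take $r=\tau\sum_{k\le M}\xi_k\eta_k$, with independent random signs $\xi_k$ and $\tau^2M=n^{-1/2}$. Then $\|r\|^2=n^{-1/2}$, and each $r(x)$ is sub-Gaussian with variance factor $Cn^{-1/2}$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}
\int r^4e^{C_0r^2}d\mu\le C/n . \tag{6.7}
\end{equation}
For every $a>0$ we have $|B(t)-\frac12B''(0)t^2|\le at^2+C_at^4$. So (6.7) implies
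\[
\sqrt n\int\gamma B(r)\,d\mu=\tfrac12B''(0)\sqrt n\int\gamma r^2d\mu+o(1).
\]
The variable $\sqrt n\int\gamma r^2d\mu$ has mean $M^{-1}\sum_{k\le M}\int\gamma\eta_k^2\,d\mu$. By Bessel's inequality its variance is at most $2\|\gamma\|_\infty^2/M$. We may thus let $\mathcal E$ be the event that (6.5) and (6.7) hold. On $\mathcal E\cap\mathcal E'$, (6.4) and (6.7) give
\[
n\int\kappa(r,r')\,d\mu\le nI\{\langle r,r'\rangle+\langle r,B(r')\rangle+\langle r',B(r)\rangle\}+C .
\]
For fixed $h$ with $\|h\|^2\le Cn^{-1/2}$, Bessel's inequality gives
\[
\E\exp\{3nI\langle r,h\rangle\}\le\exp\{Cn^2\tau^2\|h\|^2\}\le e^{CQ}.
\]
On $\mathcal E'$ this applies to $h=r'$ and to $h=B(r')$. Symmetry and H\"older's inequality now yield (6.6).

\emph{Case} (B). Since $|B'(t)|\le C|t|$, the map $h\mapsto\int B(h(x))\,dx$ is continuous on $L^2(\mathbb R)$. It is nonzero at some multiple of $1_{[0,1]}$. By density it is nonzero at a real Schwartz function $h$ whose Fourier transform vanishes outside $[-\pi A,\pi A]$, for some integer $A$. Choose a compact interval $J\subset(0,1)$ with $\int_J\gamma\ne0$, and put $N=\lfloor M/A\rfloor$. Let the $\xi_j$, $j/N\in J$, be independent Bernoulli variables with mean $p=n^{-1/2}$, and let $\xi_j=0$ for other $j$. Define
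\[
r^*(x)=\sum_j\xi_jh(Nx-j),\qquad r(x)=\sum_{l\in\mathbb Z}\{r^*(2l+x)-r^*(2l-x)\}.
\]
By Poisson summation $r\in\operatorname{span}(\eta_1,\cdots,\eta_M)$. The function $r^*$ is uniformly bounded, and $|r-r^*|=O(N^{-3})$ on $[0,1]$. We may therefore verify (6.5) and (6.6) for $r^*$.

The numbers $\omega_d=\int|h(x)h(x-d)|\,dx$, $d\in\mathbb Z$, are summable. Hence $\E\|r^*\|^2\le Cp$, and the first part of (6.5) holds with probability at least $3/4$. As $B''$ is bounded, $|B(\sum_jx_j)-\sum_jB(x_j)|\le C\sum_{j\ne l}|x_jx_l|$. Consequently $\sqrt n\int\gamma B(r^*)\,d\mu$ differs, by a term with expected modulus $O(\sqrt n\,p^2)$, from
\[
\sqrt n\sum_j\xi_j\int_0^1\gamma(x)B(h(Nx-j))\,dx .
\]
This sum has variance $O(\sqrt n/N)$. Its mean is $\int_J\gamma(x)G(Nx)\,dx+o(1)$, where $G(x)=\sum_{j\in\mathbb Z}B(h(x-j))$ is bounded and periodic. By the Riemann--Lebesgue lemma the mean tends to $\int_J\gamma\cdot\int B(h)\ne0$. So the event $\mathcal E$ that (6.5) holds has probability at least $1/2$.

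Finally $|\kappa(s,t)|\le C|st|$ for bounded $s,t$. The exponent in (6.6) is thus at most $CQ\sum_d\omega_d\sum_j\xi_j\xi'_{j+d}$. Apply Jensen's inequality with weights proportional to $\omega_d$. The expectation in (6.6) is then at most
\[
\sup_d\E\exp\Big\{CQ\sum_j\xi_j\xi_{j+d}'\Big\}\le(1+p^2e^{CQ})^N\le\exp(e^{CQ}),
\]
which completes the proof. \qed

\section{\textbf{Remarks on the assumptions and on series estimators}}

\textbf{7.1. The assumptions.} Under the conditions of either theorem of Klaassen \emph{et al.} (2005), $\gamma$ is bounded and (2.4) holds with $a_m=m^{-1/2}$. Theorem 1 thus attains their bound whenever they do. Their suspended cable has $\rho_k=(\pi k)^{-2}$ and bounded $Kf$. There Theorem 1 covers every $f\in L^2$ and every functional of the form (2.2). For bounded $\gamma$, no condition on $f$ is needed whenever $\sum_k\rho_k^4<\infty$, and so for every integral operator with square integrable kernel.

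Take $\rho_k=k^{-1/4}$ in Theorem 3. This shows that (2.4) cannot be relaxed to $a_m=m^{-1/4}$. For this operator every individual input has $\dist(Kf,\mathcal V_m)=o(m^{-1/4})$. So the requirement that $(a_m)$ be prescribed cannot be removed either.

The condition $B\not\equiv0$ holds for every bounded score, in particular for logistic errors. The condition $B''(0)\ne0$ is equivalent to $\E\Lambda^3(\eps)\ne0$. It holds for the centered versions of the densities proportional to $e^{ay}(1+e^y)^{-a-b}$, with $a\ne b$ positive. Normal errors have $B\equiv0$. We do not claim necessity outside (A) and (B), and we do not know whether the fourth moment in Theorem 2 is needed.
\medskip

\textbf{7.2. Series estimators.} Klaassen \emph{et al.} (2005) conjectured that efficient estimators of the Fourier coefficients would improve the constant in the mean integrated squared error. Suppose, as they do, that the $\eta_k$ are uniformly bounded, and assume (2.4). Apply Theorem 1 with constant $\Gamma$ to all $\gamma=\eta_k$, and divide by $\rho_k$ to obtain estimators $\Hat{\Hat f}_k$ of $f_k=\langle f,\varphi_k\rangle$. The uniformity in (4.1) gives, for every truncation index $M=M(n)$,
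\begin{equation}
\E\Big\|\sum_{k\le M}\Hat{\Hat f}_k\varphi_k-f\Big\|^2=\frac{1/I+o(1)}n\sum_{k\le M}\frac1{\rho_k^2}+\sum_{k>M}f_k^2 . \tag{7.1}
\end{equation}
The usual series estimator has the same second term, and a first term of at least $\sigma^2n^{-1}\sum_{k\le M}\rho_k^{-2}$. For nonnormal errors $\sigma^2>1/I$, so the conjectured improvement is achieved by the present estimators. Whether their one-step estimator achieves it as well is not decided here.

\end{document}
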